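\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bas}{\mathrm{Bas}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\Scal}{\mathcal{S}}
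\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Bcal}{\mathcal{B}}

\title{On the Width Needed for a Good Initial Basin\\ in Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly initialized ReLU network lies in a basin, the set of parameters that share its activation pattern and output signs. Safran and Shamir showed that if data of rank $r$ is labeled by a two-layer network of total weight $A$, then width roughly $(A/\sqrt\epsilon)^{r-1}$ makes this basin likely to contain a point of squared loss $\epsilon$. We determine how far their bound can be improved. Let $\tau=\beta A/(2\sqrt\epsilon)$, where $\beta=0.2801\ldots$ is Bernstein's constant. We prove that the worst-case width is
\[
\prod_{j=1}^{r-1}\sqrt{1+\tau^2/j^2},
\]
up to a fixed power of $\tau$, simultaneously for all ranks. The lower bound uses a single teacher neuron and holds for every data-independent initialization. For fixed rank, a second construction shows that the exponent $r-1$ is exactly optimal. For large rank, the dependence on $r$ disappears, and the logarithm of the width is $\frac{\pi\beta}{4}\cdot\frac{A}{\sqrt\epsilon}$ up to a logarithmic additive term.
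\end{abstract}

\section{Introduction}

Wide neural networks are often easier to train than narrow ones, even when a narrow network already fits the data. \citet{ss16} proposed a geometric way to measure this effect. They divided the parameter space of a two-layer ReLU network into convex regions called basins, in each of which every local minimum is a minimum of the whole region. They then asked how wide the network must be for a random initialization to fall in a basin whose minimum is small.

Their only answer that applies to arbitrary realizable data is their Theorem 3. Suppose that the inputs lie in the unit ball and span $r$ dimensions, and that the labels come from a teacher network of total weight $A$. Then a width of roughly $r(A/\sqrt\epsilon)^{r-1}\log(1/\delta)$ gives, with probability $1-\delta$, a basin containing a point of squared loss at most $\epsilon$. The proof waits until each teacher neuron has a random neuron next to it, and discards all the others. This looks wasteful. Inside a basin the weights are unbounded and the hidden neurons may move, so many distant neurons could cooperate to imitate the teacher.

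In this paper we determine how much such cooperation can achieve. Let $\beta$ be Bernstein's constant, which governs the best polynomial approximation of $|t|$, and set
\begin{equation}\label{eq:main}
\tau=\frac{\beta A}{2\sqrt\epsilon},\qquad M_r(\tau)=\prod_{j=1}^{r-1}\sqrt{1+\frac{\tau^2}{j^2}}.
\end{equation}
We show that $M_r(\tau)$ is the width needed in the worst case. These are statements about the geometry of the objective. A training algorithm may leave its initial basin, and our lower bounds say when it has to.

The first part of the paper (Sec.~\ref{sec:any}) treats data of any rank. We prove that the required width lies between $\tau^{-14}M_r(\tau)$ and $\tau^{30}M_r(\tau)$. As $r$ grows, $M_r(\tau)$ increases to $\sqrt{\sinh(\pi\tau)/(\pi\tau)}$. So with no assumption on the rank, the width is $\exp(0.2200\ldots\cdot A/\sqrt\epsilon)$ up to polynomial factors. The upper bound holds for the usual spherically symmetric initialization. The lower bound holds for every initialization chosen without seeing the data, so no such scheme improves even the constant in the exponent.

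The second part (Sec.~\ref{sec:low}) treats low rank, where polynomial factors in $\tau$ matter. We construct a dataset on which distant neurons, however numerous, do no better than a polynomial of degree $r$. It shows that the bound of Safran and Shamir is optimal in $A$, $\epsilon$ and $\delta$ together, up to a factor depending only on $r$. That factor is $r^{\Theta(r)}$, and we show how to gain it. The two parts combined give the worst-case basin value up to an absolute constant, for all ranks and all widths above an absolute constant.

Several lines of earlier work are related. The nearest-neuron argument reappears, with a similar exponent, in \citet{zgj21}. \citet{kmtm23} count activation regions without bad local minima, and for one-dimensional inputs those with global minima, at widths that grow with the sample size. The closest lower bounds concern approximation by fixed or random features, a subject that goes back to \citet{barron93}. They apply to basins because the networks in a basin lie in a linear space of dimension at most $r$ times the width. \citet{sx24} and \citet{wl22} found the optimal rate under the uniform distribution, which translates to a width of order $\tau^{2(r-1)/3}$ in fixed rank. As that rate is attained, reaching $\tau^{r-1}$ takes different data. \citet{mx25} give further lower bounds under the uniform distribution, for smooth targets. \citet{ys19} and \citet{kms20} show that a single neuron of polynomially large norm needs exponentially many features in the dimension. After normalization, these bounds have the form $\exp(\tau^a)$ with $a<1$. \citet{hssv21} determine, up to a constant power, the number of random ReLUs needed for Lipschitz targets under the uniform distribution on a cube. In the other direction, a dimension-free upper bound $\exp(O(\tau))$ follows from known techniques, namely polynomial approximation in a kernel space \citep{sss11,gkkt17} followed by sampling features \citep{dfs16,ys19}. To our knowledge, the constant in this exponent, the formula (\ref{eq:main}) and the optimality of $r-1$ are new.

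Our proofs also borrow ideas. Averaging a predictor down to a function of one variable is due to \citet{mp69}, and \citet{dls14} use rotations about the teacher's direction against linear methods. Turning a dual certificate for a one-dimensional approximation problem into a dimension bound follows the pattern of \citet{sherstov11}. The kernel we use is a limiting case of the one in \citet{sss11}. The substitution $t=\tanh s$ is classical in approximation theory \citep{stenger93}, as is the conformal covariance of such kernels \citep{lieb83}.

\section{Preliminaries and Notation}

Vectors are bold, $\relu{z}=\max\{0,z\}$, and $\be_1$ is the first standard basis vector. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tau_0$ is a sufficiently large absolute constant. Throughout, $r\ge2$, and $\tau$ and $M_r$ are as in (\ref{eq:main}).

\subsection{Networks and Objective Function}

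A two-layer network of width $N$ has hidden weights $W=(\bw_1,\dots,\bw_N)$, with $\bw_i\in\R^d$, and output weights $\bv\in\R^N$. Its loss on a dataset $S=(\bx_t,y_t)_{t=1}^m$ is
\[
L_S(W,\bv)=\frac1m\sum_{t=1}^m\Big(\sum_{i=1}^Nv_i\relu{\inner{\bw_i,\bx_t}}-y_t\Big)^2.
\]
For $r\le d$, let $\Scal_r(A)$ be the family of finite datasets such that $0<\norm{\bx_t}\le1$, the inputs span at most $r$ dimensions, and
\[
y_t=\sum_jv_j^*\relu{\inner{\bw_j^*,\bx_t}}\quad\text{for some network with}\quad\sum_j|v_j^*|\,\norm{\bw_j^*}\le A.
\]
Safran and Shamir assume $n$ teacher neurons with $|v_j^*|\,\norm{\bw_j^*}\le B$, which corresponds to $A=nB$. Our lower bounds use one neuron of weight $A$. It can be split into $n$ equal neurons, so these bounds apply under their hypotheses too.

\subsection{Basins}

\begin{definition}[\citealp{ss16}]
Suppose that all $v_i$ and all $\inner{\bw_i,\bx_t}$ are non-zero. The \emph{basin} of $(W,\bv)$ consists of all $(W',\bv')$ with $v_i'v_i\ge0$ and $\inner{\bw_i',\bx_t}\inner{\bw_i,\bx_t}\ge0$ for all $i,t$. The \emph{basin value} $\bas(W,\bv)$ is the infimum of $L_S$ over this set.
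\end{definition}

On the data, each network in the basin agrees with a member of the linear space
\[
V_W=\Big\{\bx\mapsto\sum_{i=1}^N\ind{\inner{\bw_i,\bx}>0}\inner{\bb_i,\bx}\;:\;\bb_1,\dots,\bb_N\in\R^d\Big\},
\]
namely the one with $\bb_i=v_i'\bw_i'$. Our lower bounds hold for all of $V_W$, while our upper bounds change only the magnitudes of the output weights.

\subsection{Initialization Schemes}

An \emph{initialization} is any distribution of $(W,\bv)$ under which all $\bw_i$ and $v_i$ are almost surely non-zero. On the datasets we construct, the initial basin is almost surely defined. For upper bounds we use the assumption of \citet{ss16}.

\begin{assumption}\label{as:init}
The vectors $\bw_1,\dots,\bw_N,\bv$ are independent, and each is spherically symmetric and almost surely non-zero.
\end{assumption}

The basin value depends only on the signs of the $v_i$ and on the directions of the projections of the $\bw_i$ onto the span of the data. Under Assumption~\ref{as:init} we may therefore take all weights to be standard Gaussian, in any Euclidean space containing that span.

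\begin{definition}
$N^*(r,\tau)$ is the least width at which, under Assumption~\ref{as:init}, $\pr{\bas(W,\bv)\le\epsilon}\ge\frac12$ for every $S\in\Scal_r(A)$.
\end{definition}

Rescaling the labels shows that this depends on $A$ and $\epsilon$ only through $\tau$.

\subsection{Bernstein's Constant}

We use two classical results of Bernstein \citep[see][]{bernstein14,lubinsky07}. If $E_k$ is the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree at most $k$, then $kE_k$ tends to a limit $\beta>0$. Moreover, for every $\lambda>0$,
\begin{equation}\label{eq:bern}
\min\Big\{\sup_{s\in\R}\big||s|-f(s)\big|\;:\;f\text{ is entire of exponential type at most }\lambda\Big\}=\frac\beta\lambda.
\end{equation}
Numerically, $\beta=0.280169\ldots$ \citep{vc85}.

\section{Data of Any Rank: The Sharp Exponent}\label{sec:any}

We begin with the lower bound. It allows arbitrary dependence between the neurons, and in particular deterministic initializations.

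\begin{theorem}\label{thm:lower}
Let $\tau\ge\tau_0$ and $N\le\tau^{-14}M_r(\tau)$. For every initialization of width $N$ there is a dataset $S\in\Scal_r(A)$, labeled by a single neuron, such that
\[
\pr{\bas(W,\bv)\le\epsilon}\le1/\tau.
\]
\end{theorem}

The idea is to put the teacher at the pole of the sphere and write the height of a point as $\tanh s$. In this coordinate, the kernel $1/(1-\inner{\bx,\bx'})$ acts on measures symmetric about the pole as a convolution. Its Fourier transform at frequency $\tau$ is about $1/M_r(\tau)$. By (\ref{eq:bern}) and duality, some signed measure of total variation at most $1$ has no frequencies below $\tau$, and yet integrates the teacher to about $\sqrt\epsilon$. This measure has very small energy with respect to the kernel. When the pole is random, this forces it to nearly annihilate any given space of dimension much less than $M_r(\tau)$. The data is then drawn mostly from its absolute value. The proof appears in Appendix~\ref{app:lower}. It uses only the dimension of $V_W$, so it also applies to any other data-independent space of bounded features.

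Spherically symmetric initialization matches this bound.

\begin{theorem}\label{thm:upper}
Let $\tau\ge\tau_0$, let $k\ge1$ be an integer, and let $N\ge k\,\tau^{29}M_r(\tau)$. Under Assumption~\ref{as:init}, every $S\in\Scal_r(A)$ satisfies
\[
\pr{\bas(W,\bv)\le\epsilon}\ge1-e^{-k}.
\]
\end{theorem}

Here the same convolution is used in reverse. We approximate the teacher using frequencies up to about $\tau$, and divide by the Fourier transform of the kernel. This writes the approximation as an average of random ReLUs with variance about $M_r(\tau)$. See Appendix~\ref{app:upper} for the proof. We have not optimized the exponents $14$ and $29$.

Comparing $\log M_r(\tau)$ with an integral, the two theorems give
\[
\log N^*(r,\tau)=\tau\arctan\frac r\tau+\frac r2\log\Big(1+\frac{\tau^2}{r^2}\Big)+O(\log\tau),
\]
uniformly in $r$. In particular, for all $r\ge\tau^2$,
\[
\log N^*(r,\tau)=\frac{\pi\beta}{4}\cdot\frac{A}{\sqrt\epsilon}+O\Big(\log\frac A{\sqrt\epsilon}\Big).
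\]
Thus low intrinsic dimension reduces the leading term of the exponent only when $r=O(A/\sqrt\epsilon)$.

\section{Data of Low Rank}\label{sec:low}

For fixed $r$, $M_r(\tau)$ is asymptotic to $\tau^{r-1}/(r-1)!$, and the results above determine the power of $\tau$ only up to an additive constant. In this section we close that gap.

\subsection{A Dataset on Which Distant Neurons Act as Polynomials}

\begin{theorem}\label{thm:lowrank}
There is an absolute constant $C$ such that the following holds whenever $\rho=Cr/\tau<1$. For every initialization of any width $N$ there is a dataset $S\in\Scal_r(A)$, labeled by a single neuron, such that
\[
\pr{\bas(W,\bv)\le\epsilon}\le N\rho^{r-1}.
\]
Under Assumption~\ref{as:init}, the right-hand side can be replaced by $1-(1-\rho^{r-1})^N$.
\end{theorem}

When $\rho\le\frac12$, failure probability $\delta$ under Assumption~\ref{as:init} therefore requires $N\ge\frac12(\tau/Cr)^{r-1}\log(1/\delta)$. This matches Theorem 3 of \citet{ss16} up to a factor depending only on $r$.

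The data lies on a thin stack of discs parallel to the teacher's hyperplane. The distribution on each disc is chosen so that its one-dimensional marginals have polynomial densities. A neuron tilted by more than about $\rho$ from the teacher cuts every disc, and its average over a disc is then exactly a polynomial of degree at most $r$ in the height of the disc. No combination of such neurons can reproduce the teacher's kink. Details are in Appendix~\ref{app:lowrank}.

\subsection{A Matching Guarantee}

The nearest-neuron argument needs a neuron within angle about $1/\tau$ of the teacher, whereas Theorem~\ref{thm:lowrank} only demands one within angle about $r/\tau$. The second scale is the correct one, because $C^r$ neurons at that distance can cancel most of each other's errors.

\begin{theorem}\label{thm:squeeze}
There is an absolute constant $C$ such that if $k\ge1$ is an integer and $N\ge k\,(C(1+\tau/r))^{r-1}$, then under Assumption~\ref{as:init} every $S\in\Scal_r(A)$ satisfies $\pr{\bas(W,\bv)\le\epsilon}\ge1-e^{-k}$.
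\end{theorem}

The proof is in Appendix~\ref{app:squeeze}. The four theorems are summarized by the following corollary, proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:all}
For all $r\ge2$ and $\tau\ge\tau_0$,
\[
\tau^{-14}M_r(\tau)\le N^*(r,\tau)\le\tau^{30}M_r(\tau)\qquad\text{and}\qquad M_r(c\tau)\le N^*(r,\tau)\le M_r(C\tau).
\]
\end{corollary}

We have $\log M_r(\tau)=\Theta(\tau)$ for $1\le\tau\le r$, and $M_r(\tau)^{1/(r-1)}=\Theta(\tau/r)$ for $\tau\ge r$. Inverting the second pair of inequalities, the worst-case median basin value at any width $N\ge C$ is
\[
\Theta\left(A^2\Big(\frac1r+\frac1{\log N}\Big)^2N^{-2/(r-1)}\right),
\]
with absolute implied constants.

Two questions remain open. Our hard datasets are finite, but we do not bound their size. This is enough to test Theorem 3 of \citet{ss16}, which is uniform in $m$, but smaller widths may suffice when $m$ is small. We also do not determine the leading constant of $N^*(r,\tau)$ for fixed $r$.

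\begin{thebibliography}{99}
\small
\bibitem[Barron(1993)]{barron93} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39, 1993.
\bibitem[Bernstein(1914)]{bernstein14} S.~Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Mathematica}, 37, 1914.
\bibitem[Dai and Xu(2013)]{dx13} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem[Daniely et~al.(2014)]{dls14} A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In \emph{COLT}, 2014.
\bibitem[Daniely et~al.(2016)]{dfs16} A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In \emph{NIPS}, 2016.
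\bibitem[Goel et~al.(2017)]{gkkt17} S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler. Reliably learning the ReLU in polynomial time. In \emph{COLT}, 2017.
\bibitem[Hsu et~al.(2021)]{hssv21} D.~Hsu, C.~Sanford, R.~A. Servedio, and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. In \emph{COLT}, 2021.
\bibitem[Kamath et~al.(2020)]{kms20} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.
\bibitem[Karhadkar et~al.(2023)]{kmtm23} K.~Karhadkar, M.~Murray, H.~Tseran, and G.~Mont\'ufar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
\bibitem[Lieb(1983)]{lieb83} E.~H. Lieb. Sharp constants in the Hardy--Littlewood--Sobolev and related inequalities. \emph{Annals of Mathematics}, 118, 1983.
\bibitem[Lubinsky(2007)]{lubinsky07} D.~S. Lubinsky. On the Bernstein constants of polynomial approximation. \emph{Constructive Approximation}, 25, 2007.
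\bibitem[Mao and Xu(2025)]{mx25} T.~Mao and J.~Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.
\bibitem[Minsky and Papert(1969)]{mp69} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem[Safran and Shamir(2016)]{ss16} I.~Safran and O.~Shamir. On the quality of the initial basin in overspecified neural networks. In \emph{ICML}, 2016. arXiv:1511.04210.
\bibitem[Schoenberg(1942)]{schoenberg42} I.~J. Schoenberg. Positive definite functions on spheres. \emph{Duke Mathematical Journal}, 9, 1942.
\bibitem[Shalev-Shwartz et~al.(2011)]{sss11} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 40, 2011.
\bibitem[Sherstov(2011)]{sherstov11} A.~A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 40, 2011.
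\bibitem[Siegel and Xu(2024)]{sx24} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24, 2024.
\bibitem[Stenger(1993)]{stenger93} F.~Stenger. \emph{Numerical Methods Based on Sinc and Analytic Functions}. Springer, 1993.
\bibitem[Varga and Carpenter(1985)]{vc85} R.~S. Varga and A.~J. Carpenter. On the Bernstein conjecture in approximation theory. \emph{Constructive Approximation}, 1, 1985.
\bibitem[Wu and Long(2022)]{wl22} L.~Wu and J.~Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem[Yehudai and Shamir(2019)]{ys19} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. In \emph{NeurIPS}, 2019.
\bibitem[Zhou et~al.(2021)]{zgj21} M.~Zhou, R.~Ge, and C.~Jin. A local convergence theory for mildly over-parameterized two-layer neural network. In \emph{COLT}, 2021.
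\end{thebibliography}

\appendix

\section{Proofs of Basin Properties}\label{app:basin}

In all proofs we rescale the labels so that $A=1$, and hence $\sqrt\epsilon=\beta/(2\tau)$. We write $F_\be(\bx)=\relu{\inner{\be,\bx}}$ for a unit vector $\be$. This appendix reduces statements about basins to statements about approximating $F_\be$.

\subsection{From Distributions to Finite Datasets}

For lower bounds we may assume $d=r$. Indeed, by Fubini's theorem, almost every $r$-dimensional subspace has the property that almost surely no $\bw_i$ is orthogonal to it. We place the data in such a subspace and replace each $\bw_i$ by its projection. This preserves Assumption~\ref{as:init} when it holds, and gives $\dim V_W\le Nr$.

Let $\Dcal$ be a distribution on $\{\bx\in\R^r:0<\norm\bx\le1\}$ that is invariant under the orthogonal maps fixing $\be_1$. Let $\Dcal_\be$ be its image under a rotation taking $\be_1$ to $\be$, and put
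\[
R(W,\be)=\min_{f\in V_W}\E_{\bx\sim\Dcal_\be}\big(f(\bx)-F_\be(\bx)\big)^2.
\]

\begin{lemma}\label{lem:finite}
Fix an initialization, and let $\be$ be uniform on $\Sph^{r-1}$ and independent of it. If $\pr{R(W,\be)>\epsilon}>\delta$, then some $S\in\Scal_r(1)$, labeled by a single neuron, satisfies $\pr{\bas(W,\bv)>\epsilon}>\delta$.
\end{lemma}

\begin{proof}
Given $\be$, draw $\bx_1,\bx_2,\ldots$ independently from $\Dcal_\be$ and label them by $F_\be$. Unconditionally, each $\bx_t$ is spherically symmetric, non-zero and independent of $W$. So almost surely all $\inner{\bw_i,\bx_t}$ are non-zero. Let $\bas_m$ be the basin value on the first $m$ points. Then
\[
\bas_m\ge\min_{f\in V_W}\frac1m\sum_{t=1}^m\big(f(\bx_t)-F_\be(\bx_t)\big)^2.
\]
Condition on $(W,\be)$. The span of $V_W$ and $F_\be$ has a finite basis consisting of an orthonormal system in $L^2(\Dcal_\be)$ and of functions that vanish $\Dcal_\be$-almost everywhere. Almost surely, the latter vanish at every $\bx_t$, and the empirical Gram matrix of the former tends to the identity. Hence $\liminf_m\bas_m\ge R(W,\be)$ almost surely. By Fatou's lemma, $\pr{\bas_m>\epsilon}>\delta$ for some $m$. By Fubini's theorem, we can fix $\be$ and $\bx_1,\dots,\bx_m$ so that this still holds and the basin is almost surely defined.
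\end{proof}

\subsection{From One Teacher Neuron to Many}

Let $\bw_1,\dots,\bw_{N_0}\in\R^r$ and $\bv\in\R^{N_0}$ be independent standard Gaussians. We say that \emph{$N_0$ neurons achieve accuracy $\eta$ in $\R^r$} if there are measurable coefficients $c_i=c_i(W,\bv)$ with $c_iv_i\ge0$ such that
\[
\E\Big(\sum_{i=1}^{N_0}c_i\relu{\inner{\bw_i,\bx}}-\relu{x_1}\Big)^2\le\eta^2\qquad\text{for every }\bx\in\Sph^{r-1}.
\]

\begin{lemma}\label{lem:boost}
Suppose that $N_0$ neurons achieve accuracy $\eta$ in $\R^r$, and let $N\ge kN_0$ for an integer $k\ge1$. Under Assumption~\ref{as:init}, every $S\in\Scal_r(1)$ satisfies $\pr{\bas(W,\bv)>\epsilon}\le(\eta^2/\epsilon)^k$.
\end{lemma}

\begin{proof}
We may assume that the data lies in $\R^r$ and that the weights are standard Gaussian. By rotation invariance and the symmetry $\bv\mapsto-\bv$, coefficients as above exist for each target $\pm F_\be$. Write the teacher as $\sum_j\alpha_jF_{\be^{(j)}}$ with $\sum_j|\alpha_j|\le1$. Let $c_i^{(j)}$ be the coefficients for $\mathrm{sign}(\alpha_j)F_{\be^{(j)}}$, and put $c_i=\sum_j|\alpha_j|c_i^{(j)}$. Then $c_iv_i\ge0$. By homogeneity and Minkowski's inequality, the network with output weights $c_i$ has expected loss at most $\eta^2$.

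Apply this to $k$ disjoint groups of $N_0$ neurons, each time setting the other output weights to zero. This gives $k$ points of the basin whose losses are independent. By Markov's inequality, each loss exceeds $\epsilon$ with probability at most $\eta^2/\epsilon$.
\end{proof}

Our coefficients will be built from a function $h:\R^r\to\R$ by the rule
\begin{equation}\label{eq:coef}
c_i=\frac2{N_0}\,h(\bw_i)\,\ind{v_ih(\bw_i)>0}.
\end{equation}
The signs of the $v_i$ are uniform and independent of $W$. So for a standard Gaussian $\bw$ and any $f$ with $hf$ square integrable,
\begin{equation}\label{eq:mc}
\E\sum_ic_if(\bw_i)=\E[h(\bw)f(\bw)],\qquad\mathrm{Var}\sum_ic_if(\bw_i)\le\frac2{N_0}\E[h(\bw)^2f(\bw)^2].
\end{equation}

\section{Proofs of Main Theorems}

\subsection{Auxiliary Lemmas}

We use the Fourier transform $\hat f(\xi)=\int f(s)e^{-i\xi s}ds$. Let $\Bcal_\lambda$ be the space of real functions in $L^2(\R)$ whose transform is supported in $[-\lambda,\lambda]$. These functions vanish at infinity. By the Paley--Wiener theorem, they are exactly the real square integrable functions that extend to entire functions of exponential type at most $\lambda$.

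The first lemma transfers (\ref{eq:bern}) to the two functions
\[
\phi_0(s)=-\tfrac14\big(e^{-|s|}+e^{-3|s|}\big),\qquad\phi_1(s)=|\tanh s|\sech s.
\]

\begin{lemma}\label{lem:1d}
Let $\lambda\ge2$.
\begin{enumerate}
\item There is an even $\phi\in\Bcal_\lambda$ with $\norm\phi_2\le C$ and $\norm{\phi-\phi_0}_\infty\le\beta/\lambda+C/\lambda^2$.
\item Every $\phi\in\Bcal_\lambda$ satisfies $\norm{\phi-\phi_1}_\infty\ge\beta/\lambda-C/\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\phi_0$ and $\phi_1$ are even, are smooth on $[0,\infty)$ with rapidly decaying derivatives, and have right derivative $1$ at $0$. Fix an even Schwartz function $\chi$ with $\chi(0)=1$, whose transform is non-negative, positive at $0$ and supported in $[-1,1]$. Then $|\chi|\le1$.

For the first part, the even function $b(s)=\phi_0(s)-|s|\chi(s)$ has right derivative $0$ at $0$. Three integrations by parts in $\hat b(\xi)=2\int_0^\infty b(s)\cos(\xi s)ds$ give $|\hat b(\xi)|\le C|\xi|^{-3}$. Restricting $\hat b$ to $[-\lambda,\lambda]$ therefore gives an even $b_\lambda\in\Bcal_\lambda$ with $\norm{b_\lambda}_2\le C$ and $\norm{b-b_\lambda}_\infty\le C/\lambda^2$. Let $f$ attain (\ref{eq:bern}) for type $\lambda-1$. By symmetrizing, we may take $f$ real and even on $\R$. Then $\chi f$ has type at most $\lambda$, has $L^2$ norm at most $C$, and is within $\beta/(\lambda-1)$ of $|s|\chi(s)$. Take $\phi=\chi f+b_\lambda$.

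For the second part, $b(s)=\phi_1(s)-|s|$ has a Lipschitz derivative. Let $\chi_\lambda(s)=\lambda\chi(\lambda s)/\hat\chi(0)$. This function is even and has integral $1$, so Taylor's theorem gives $\norm{b*\chi_\lambda-b}_\infty\le C/\lambda^2$. By the Paley--Wiener--Schwartz theorem, $b*\chi_\lambda$ is entire of type at most $\lambda$. Hence so is $\phi-b*\chi_\lambda$, which is within $\norm{\phi-\phi_1}_\infty+C/\lambda^2$ of $|s|$. Now apply (\ref{eq:bern}).
\end{proof}

We next introduce the coordinates behind (\ref{eq:main}). Let $r\ge7$ be odd, and let $\bom$ be uniform on $\Sph^{r-2}$. For $s\in\R$ and $\bu\in\R^{r-1}$ with $\norm\bu\le1$, put $X(s,\bu)=(\tanh s,\ \bu\sech s)$. This parameterizes the closed unit ball without $\pm\be_1$, and
\begin{equation}\label{eq:mercator}
1-\inner{X(s,\bu),X(s',\bu')}=\frac{\cosh(s-s')-\inner{\bu,\bu'}}{\cosh s\,\cosh s'}.
\end{equation}
For $\theta\in[0,1]$ define
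\[
K_\theta(s)=\E\frac1{\cosh s-\theta\omega_1},\qquad\Pi(\xi)=\prod_{j=1,3,\dots,r-4}\Big(1+\frac{\xi^2}{j^2}\Big).
\]

\begin{lemma}\label{lem:kernel}
The functions $K_\theta$ are positive, bounded, continuous and integrable. There is $\kappa_r\in[\pi,4]$ such that
\[
\hat K_1(\xi)=\frac{\kappa_r}{\Pi(\xi)}\qquad\text{and}\qquad0\le1-\frac{\hat K_\theta(\xi)}{\hat K_1(\xi)}\le(1+\xi^2)(1-\theta^2).
\]
\end{lemma}

\begin{proof}
By the symmetry of $\omega_1$,
\[
K_\theta(s)=\sum_{l\ge0}\theta^{2l}\,\E[\omega_1^{2l}]\sech^{2l+1}s.
\]
The series converges uniformly, since $\E(1-\omega_1^2)^{-1}<\infty$. We use three standard identities: the transform of $\sech$ is $\pi\sech(\pi\xi/2)$; $(\sech^n)''=n^2\sech^n-n(n+1)\sech^{n+2}$; and $\E\omega_1^{2l+2}/\E\omega_1^{2l}=(2l+1)/(2l+r-1)$. They show that the transforms of consecutive terms have ratio
\[
\theta^2\frac{(2l+1)^2+\xi^2}{(2l+2)(2l+r-1)}=\theta^2\frac{(l+\alpha)(l+\bar\alpha)}{(l+1)(l+\gamma)},\qquad\alpha=\frac{1+i\xi}2,\quad\gamma=\frac{r-1}2\ge3.
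\]
The transforms therefore sum to $\pi\sech(\pi\xi/2)\,\Phi(\theta^2)$, where $\Phi(z)={}_2F_1(\alpha,\bar\alpha;\gamma;z)$ is a hypergeometric series with positive coefficients. Gauss's summation theorem, applied to $\Phi$ and to its derivative, gives
\[
\Phi(1)=\frac{\Gamma(\gamma)\Gamma(\gamma-1)}{|\Gamma(\gamma-\alpha)|^2},\qquad\frac{\Phi'(1)}{\Phi(1)}=\frac{|\alpha|^2}{\gamma-2}\le1+\xi^2.
\]
Taking $\xi=0$ shows that $K_\theta$ is integrable, and justifies transforming term by term. Since $\gamma$ is an integer,
\[
|\Gamma(\gamma-\alpha)|^2=\pi\sech(\pi\xi/2)\prod_{j=1,3,\dots,r-4}\frac{j^2+\xi^2}4.
\]
Hence $\hat K_1(\xi)=\hat K_1(0)/\Pi(\xi)$. The value $\hat K_1(0)=\pi\,{}_2F_1(\frac12,\frac12;\gamma;1)$ is at least $\pi$, decreases with $\gamma$, and would equal $4$ at $\gamma=2$. The last claim holds because $\Phi$ is increasing and convex on $[0,1]$.
\end{proof}

The factors $\sqrt{1+\lambda^2/j^2}$ of $M_r(\lambda)$ decrease with $j$, and lie in $[1,2\lambda]$ when $\lambda\ge1$. Pairing each odd index with a neighbor gives the first two inequalities below. The last follows by comparison with an integral.
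\begin{equation}\label{eq:compare}
\frac{M_r(\lambda)}{4\lambda^2}\le\Pi(\lambda)\le2\lambda M_r(\lambda),\qquad\frac{d}{d\lambda}\log M_r(\lambda)=\sum_{j<r}\frac\lambda{j^2+\lambda^2}\le\frac\pi2.
\end{equation}

Let $\psi$ be either a finite signed measure on $\R$ or a real density in $L^2(\R)$. Define a finite signed measure $\mu_\psi$ on $\Sph^{r-1}$ by
\[
\int f\,d\mu_\psi=\int\E\big[f(X(s,\bom))\big]\sech s\;d\psi(s).
\]
By (\ref{eq:mercator}), its potential and its energy are
\begin{align}
U_\psi(\bx)&:=\int\frac{d\mu_\psi(\bx')}{1-\inner{\bx,\bx'}}=\cosh s\cdot(K_{\norm\bu}*\psi)(s)\qquad\text{at }\bx=X(s,\bu),\label{eq:potential}\\
I_\psi&:=\iint\frac{d\mu_\psi(\bx)\,d\mu_\psi(\bx')}{1-\inner{\bx,\bx'}}=\iint K_1(s-s')\,d\psi(s)\,d\psi(s')=\frac1{2\pi}\int\hat K_1|\hat\psi|^2\,d\xi.\label{eq:energy}
\end{align}
These integrals converge absolutely, because $K_1$ and $\hat K_1$ are bounded and integrable. Since $1-qt\ge(1-t)/2$ for $q\in[0,1]$ and $|t|\le1$, dominated convergence also gives
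\begin{equation}\label{eq:abel}
I_\psi=\lim_{q\uparrow1}\iint\frac{d\mu_\psi(\bx)\,d\mu_\psi(\bx')}{1-q\inner{\bx,\bx'}}.
\end{equation}

The last auxiliary lemma is a standard use of Hermite expansions \citep[cf.][]{dfs16}. It holds in every dimension. Tensors carry the Euclidean norm.

\begin{lemma}\label{lem:hermite}
For $j\ge0$ let $G_j$ be a tensor of order $j$ on $\R^r$. Suppose that $G_j=0$ for odd $j\ge3$, and that $Q=\sum_j(j+1)^{7/2}\norm{G_j}^2<\infty$. Then there is a function $h$ such that, for a standard Gaussian $\bw$ and every unit $\bx$,
\[
\E\big[h(\bw)\relu{\inner{\bw,\bx}}\big]=\sum_j\inner{G_j,\bx^{\otimes j}},\qquad\E\big[h(\bw)^2\inner{\bw,\bx}^2\big]\le CQ.
\]
If also $G_1=0$ and each $G_j$ is a multiple of $\be_1^{\otimes j}$, then $h$ is an even function of the first coordinate of $\bw$.
\end{lemma}

\begin{proof}
Let $H_j$ be the orthonormal Hermite polynomials, and write $\relu z=\sum_ja_jH_j(z)$. It is well known that $a_0^2=1/(2\pi)$, $a_1=1/2$, and $a_j^2=((j-3)!!)^2/(2\pi j!)\ge cj^{-5/2}$ for even $j\ge2$. For unit vectors, $\E[H_j(\inner{\bw,\bx})H_l(\inner{\bw,\bx'})]$ equals $\inner{\bx,\bx'}^j$ if $j=l$, and $0$ otherwise. So $\bx^{\otimes j}\mapsto H_j(\inner{\bw,\bx})$ extends to a linear isometry on symmetric tensors, and the images for different $j$ are orthogonal.

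Let $h_j$ be the image of the symmetrization of $G_j/a_j$, with $h_j=0$ for odd $j\ge3$, and let $h=\sum_jh_j$. This gives the first identity and the final claim. For the inequality, expand $h$ in products of Hermite polynomials, in an orthonormal basis starting with $\bx$. The relation $zH_l=\sqrt{l+1}\,H_{l+1}+\sqrt l\,H_{l-1}$ and the triangle inequality give
\[
\E[h(\bw)^2\inner{\bw,\bx}^2]\le4\sum_j(j+1)\E[h_j^2]\le CQ.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first show that a measure of small energy, rotated at random, nearly annihilates any given function. Let $\sigma$ be the uniform distribution on $\Sph^{r-1}$.

\begin{lemma}\label{lem:operator}
Let $r\ge7$ be odd, and let $\psi$ be a signed measure of total variation at most $1$. Let $\mu^\be$ be the image of $\mu_\psi$ under a rotation taking $\be_1$ to $\be$, and put $Tf(\be)=\int f\,d\mu^\be$. Then every bounded Borel function $f$ satisfies
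\[
\norm{Tf}_{L^2(\sigma)}^2\le I_\psi\norm f_{L^2(\sigma)}^2.
\]
\end{lemma}

\begin{proof}
The average of $|\mu^\be|$ over $\be\sim\sigma$ is rotation invariant and has mass at most $1$. By Cauchy--Schwarz, $T$ therefore defines a bounded operator on $L^2(\sigma)$.

We use standard facts on spherical harmonics \citep{dx13}. Let $\nu=(r-2)/2$, let $C_j^\nu$ be the Gegenbauer polynomials, and let $P_j=C_j^\nu/C_j^\nu(1)$. The average of a degree-$j$ harmonic $Y$ over the rotations fixing $\be$ is $Y(\be)P_j(\inner{\be,\cdot})$. Hence $TY=m_jY$, where $m_j=\int P_j(x_1)\,d\mu_\psi$. Applying this to $Y=P_j(\inner{\bx,\cdot})$ gives
\[
\iint P_j(\inner{\bx,\bx'})\,d\mu_\psi(\bx)\,d\mu_\psi(\bx')=m_j^2.
\]
It suffices to show that $m_j^2\le I_\psi$ for all $j$.

For $0<q<1$, the kernel $(1-q\inner{\bx,\bx'})^{-1}$ is continuous and positive definite. By the theorem of \citet{schoenberg42}, $(1-qt)^{-1}=\sum_j\gamma_j(q)P_j(t)$, with uniform convergence and non-negative coefficients. These are
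\[
\gamma_j(q)=\frac{j+\nu}\nu\,\E\frac{C_j^\nu(t)}{1-qt},
\]
where $t$ is the first coordinate of a point drawn from $\sigma$. The double integral in (\ref{eq:abel}) is thus at least $\gamma_j(q)m_j^2$ for each $j$. Letting $q\uparrow1$ gives
\[
I_\psi\ge\frac{j+\nu}\nu J_jm_j^2,\qquad\text{where }J_j=\E\frac{C_j^\nu(t)}{1-t}.
\]
Now $J_0=\E(1-t^2)^{-1}=\frac{r-2}{r-3}$, and $J_1=2\nu(J_0-1)=J_0$. For $j\ge1$ we have $\E C_j^\nu(t)=0$, so $\E[tC_j^\nu(t)/(1-t)]=J_j$. The three-term recurrence for $C_j^\nu$ then yields
\[
(j+1)J_{j+1}=2(j+\nu)J_j-(j+2\nu-1)J_{j-1}.
\]
By induction $J_j=J_0\ge1$ for all $j$, and so $m_j^2\le I_\psi$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:lower})]
If $r\le6$, then $\tau^{-14}M_r(\tau)<1$ and there is nothing to prove. Otherwise let $r'$ be the largest odd integer not exceeding $\min\{r,\tau^2\}$. We claim that $M_r(\tau)\le2\tau M_{r'}(\tau)$. This is clear if $r'\ge r-1$. If not, then $r'\ge\tau^2-2$, and the omitted factors have product at most $\exp(\tau^2/(2(r'-1)))\le e$. Replacing $r$ by $r'$, we may assume that
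\[
r=d\text{ is odd},\qquad7\le r\le\tau^2,\qquad N\le2\tau^{-13}M_r(\tau).
\]

\emph{The signed measure.} Let $\lambda=\tau-C_1$ for a large absolute constant $C_1$. Apply the Hahn--Banach theorem in $C_0(\R)$ to the second part of Lemma~\ref{lem:1d}. It gives a signed measure $\psi$ of total variation at most $1$ that annihilates $\Bcal_\lambda$ and has $\int\phi_1d\psi\ge\beta/\lambda-C/\lambda^2$. Since $\phi_1$ is even, we may take $\psi$ even. Then, by the choice of $C_1$,
\begin{equation}\label{eq:corr}
\int F_\be\,d\mu^\be=\frac12\int\phi_1\,d\psi\ge\frac\beta{2\tau}+\frac3{\tau^2}=\sqrt\epsilon+\frac3{\tau^2}.
\end{equation}
Moreover $|\hat\psi|\le1$, and $\hat\psi=0$ on $[-\lambda,\lambda]$. For $|\xi|\ge\lambda$ we have $\Pi(\xi)\ge\Pi(\lambda)(1+\xi^2)/(1+\lambda^2)$. So (\ref{eq:energy}), Lemma~\ref{lem:kernel} and (\ref{eq:compare}) give
\[
I_\psi\le\frac4\pi\int_\lambda^\infty\frac{d\xi}{\Pi(\xi)}\le\frac{C\tau}{\Pi(\lambda)}\le\frac{C\tau^3}{M_r(\tau)}.
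\]

\emph{Its action on $V_W$.} Fix $W$. Choose a basis of $V_W$ consisting of an orthonormal system $f_1,\dots,f_D$ in $L^2(\sigma)$, with $D\le Nr$, and of functions that vanish $\sigma$-almost everywhere. By Lemma~\ref{lem:operator}, the images of the latter under $T$ vanish at almost every $\be$. For such $\be$,
\[
|Tf(\be)|\le Z\norm f_{L^2(\sigma)}\quad\text{for all }f\in V_W,\qquad\text{where }Z^2=\sum_{l=1}^D(Tf_l(\be))^2.
\]
The same lemma gives $\E_\be Z^2\le NrI_\psi\le C\tau^{-8}$. By Markov's inequality, $Z\le\tau^{-3}$ with probability greater than $1-1/\tau$.

\emph{The data.} Let $\Dcal=(1-1/\tau)|\mu_\psi|+a\sigma$, where $a\ge1/\tau$ makes the total mass $1$. Suppose that $Z\le\tau^{-3}$ and that some $f\in V_W$ has $\E_{\Dcal_\be}(f-F_\be)^2\le\epsilon$. The uniform part of $\Dcal_\be$ gives $\norm f_{L^2(\sigma)}\le1+\sqrt{\tau\epsilon}\le2$. The other part gives, by Cauchy--Schwarz,
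\[
\Big|\int(F_\be-f)\,d\mu^\be\Big|\le\sqrt{\frac\epsilon{1-1/\tau}}\le\sqrt\epsilon+\frac1{\tau^2}.
\]
Together these imply $\int F_\be\,d\mu^\be\le\sqrt\epsilon+\tau^{-2}+2\tau^{-3}$, which contradicts (\ref{eq:corr}). Hence $\pr{R(W,\be)>\epsilon}>1-1/\tau$, and Lemma~\ref{lem:finite} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Replace $r$ by the least odd integer that is at least $\max\{r,7\}$. This multiplies $M_r(\tau)$ by at most $(2\tau)^5$. It therefore suffices to show that, for odd $r\ge7$, width $Ck\tau^{23.5}M_r(\tau)$ is enough.

\emph{An approximation of the teacher.} For $t=\tanh s$ we have $1-|t|=e^{-|s|}\sech s$, and hence
\begin{equation}\label{eq:split}
\relu t=\tfrac14(1+t)^2-\tfrac14(1-|t|)^2=\tfrac14(1+t)^2+\tfrac12\sech^3(s)\,\phi_0(s).
\end{equation}
Let $\lambda=\tau+C_1$ for a large absolute constant $C_1$. By Lemma~\ref{lem:1d}, there is an even $\phi\in\Bcal_\lambda$ with $\norm\phi_2\le C$ and
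\[
\tfrac12\norm{\phi-\phi_0}_\infty\le\sqrt\epsilon-3\tau^{-2}.
\]
Define an even real density $\psi\in L^2(\R)$ by $\hat\psi=\hat\phi/\hat K_1$. By (\ref{eq:energy}), Lemma~\ref{lem:kernel} and (\ref{eq:compare}),
\begin{equation}\label{eq:upenergy}
I_\psi=\frac1{2\pi}\int_{-\lambda}^\lambda\frac{|\hat\phi|^2}{\hat K_1}\,d\xi\le C\,\Pi(\lambda)\le C\tau M_r(\tau).
\end{equation}
On the open unit ball put
\[
G(\bx)=\tfrac14(1+x_1)^2+\tfrac12(1-x_1^2)^2\,U_\psi(\bx).
\]
Write $\bx=X(s,\bu)$ and $\theta=\norm\bu$. Then (\ref{eq:potential}) and (\ref{eq:split}) give
\[
G(\bx)-\relu{x_1}=\tfrac12\sech^3(s)\,(K_\theta*\psi-\phi_0)(s).
\]
By Fourier inversion, Lemma~\ref{lem:kernel} and Cauchy--Schwarz,
\[
\norm{K_\theta*\psi-\phi}_\infty\le\frac{1-\theta^2}{2\pi}\int_{-\lambda}^\lambda(1+\xi^2)|\hat\phi(\xi)|\,d\xi\le C\tau^{5/2}(1-\theta^2).
\]
Since $(1-\theta^2)\sech^2s=1-\norm\bx^2$, we obtain
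\[
|G(\bx)-\relu{x_1}|\le\sqrt\epsilon-3\tau^{-2}+C\tau^{5/2}(1-\norm\bx^2).
\]
Set $q=1-\tau^{-5}$. For $\tau\ge\tau_0$ it follows that
\begin{equation}\label{eq:bias}
|G(q\bx)-\relu{x_1}|\le\sqrt\epsilon-2\tau^{-2}\qquad\text{for all }\bx\in\Sph^{r-1}.
\end{equation}

\emph{Its cost in random neurons.} Expanding the kernel gives $U_\psi(\bx)=\sum_j\inner{U_j,\bx^{\otimes j}}$ with $U_j=\int\bx^{\otimes j}d\mu_\psi$. The double integral in (\ref{eq:abel}) equals $\sum_jq^j\norm{U_j}^2$ for each $q<1$, so $\sum_j\norm{U_j}^2=I_\psi$. As $\psi$ is even, $\mu_\psi$ is invariant under $\bx\mapsto-\bx$, and so $U_j=0$ for odd $j$. Multiplying by $x_1^2$ replaces $U_j$ by $\be_1^{\otimes2}\otimes U_j$, which has the same norm. Therefore $G(\bx)=\sum_j\inner{G_j,\bx^{\otimes j}}$, with $G_j=0$ for odd $j\ge3$ and $\sum_j\norm{G_j}^2\le C(1+I_\psi)$.

Apply Lemma~\ref{lem:hermite} to the tensors $q^jG_j$. By (\ref{eq:upenergy}),
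\[
Q\le C(1+I_\psi)\max_j(j+1)^{7/2}q^{2j}\le C\tau^{18.5}M_r(\tau).
\]
Use the resulting $h$ in (\ref{eq:coef}), with $N_0=\lceil C\tau^{22.5}M_r(\tau)\rceil$. By (\ref{eq:mc}), the output at a unit vector $\bx$ has mean $G(q\bx)$ and variance at most $\tau^{-4}$. With (\ref{eq:bias}), this shows that $N_0$ neurons achieve accuracy
\[
\eta=\sqrt\epsilon-\tau^{-2}\le(1-1/\tau)\sqrt\epsilon.
\]
By Lemma~\ref{lem:boost}, at any width of at least $k\lceil\tau\rceil N_0$ the failure probability is at most $(1-1/\tau)^{2k\tau}\le e^{-k}$. \qed

\subsection{Proof of Theorem~\ref{thm:lowrank}}\label{app:lowrank}

\emph{The data.} Let $\ell\ge3$ be the odd member of $\{r,r+1\}$, and let $\bu$ consist of the first $r-1$ coordinates of a uniform point of $\Sph^{\ell-1}$. Then $\bu$ is spherically symmetric and $\norm\bu\le1$. Its one-dimensional marginals have a density $p(t)$ proportional to $(1-t^2)^{(\ell-3)/2}$ on $[-1,1]$. This is a polynomial of degree at most $r-2$.

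The uniform distance on $[-\rho,\rho]$ from $\relu z$ to the polynomials of degree at most $r$ is $\rho E_r/2\ge c_0\rho/r$, for an absolute $c_0>0$. By the Hahn--Banach theorem, some signed measure of total variation $1$ on $[-\rho,\rho]$ annihilates these polynomials and integrates $\relu z$ to this distance. Draw $z$ from its absolute value, independently of $\bu$. By Cauchy--Schwarz,
\begin{equation}\label{eq:poly}
\E(P(z)-\relu z)^2\ge(c_0\rho/r)^2\qquad\text{whenever }\deg P\le r.
\end{equation}
Let $\Dcal$ be the distribution of $(z,\bu)/\sqrt2$.

\emph{Distant neurons.} Use coordinates in which $\be=\be_1$. Call a non-zero $\bw=(a,\bb)\in\R\times\R^{r-1}$ \emph{distant} if $\norm\bb\ge\rho|a|$. For such $\bw$ and $|z|\le\rho$, the number $-az/\norm\bb$ lies in $[-1,1]$. By spherical symmetry, for any $(a',\bb')$,
\[
\E_\bu\Big[\ind{az+\inner{\bb,\bu}>0}\big(a'z+\inner{\bb',\bu}\big)\Big]=\int_{-az/\norm\bb}^1\Big(a'z+\frac{\inner{\bb',\bb}}{\norm\bb}\,t\Big)p(t)\,dt.
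\]
The right-hand side is a polynomial in $z$ of degree at most $r$. If all $\bw_i$ are distant, the same is therefore true of $\E_\bu f(z,\bu)$ for every $f\in V_W$. By homogeneity, Jensen's inequality and (\ref{eq:poly}), in that case
\[
R(W,\be)\ge\frac12\Big(\frac{c_0\rho}r\Big)^2=\frac{c_0^2C^2}{2\tau^2}>\epsilon,
\]
provided that the constant $C$ in the theorem is large enough.

\emph{The probability.} Fix $\bw\ne0$, and let $\vartheta$ be the angle between the lines spanned by $\bw$ and a uniform $\be$. The density of $\sin^2\vartheta$ on $[0,1]$ is proportional to $x^{(r-3)/2}(1-x)^{-1/2}$. The second factor is increasing, so $\pr{\sin\vartheta<\rho}\le\rho^{r-1}$. Hence
\[
\pr{\bw\text{ is not distant}}=\pr{\tan\vartheta<\rho}<\rho^{r-1}.
\]
A union bound gives $\pr{R(W,\be)>\epsilon}>1-N\rho^{r-1}$. Under Assumption~\ref{as:init}, the neurons have independent uniform directions given $\be$, so $\pr{R(W,\be)>\epsilon}>(1-\rho^{r-1})^N$. Both claims now follow from Lemma~\ref{lem:finite}. \qed

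\subsection{Proof of Theorem~\ref{thm:squeeze}}\label{app:squeeze}

We show that for every $\rho\in(0,1]$, at most $(C/\rho)^{r-1}$ neurons achieve accuracy $C_2\rho/r$, where $C_2$ is absolute. Taking $\rho=\min\{1,\beta r/(4C_2\tau)\}$ then gives accuracy $\sqrt\epsilon/2$, and the theorem follows from Lemma~\ref{lem:boost}. Write $\bx=(z,\bu)$ and $\bw=(g,\bze)$, where $z$ and $g$ are the first coordinates and $\bw$ is standard Gaussian.

\emph{An approximation that is exact on the axis.} By Jackson's theorem, some even polynomial $P_0$ of degree at most $r$ is within $C/r$ of the Lipschitz function $|t|/(1+|t|)$ on $[-1,1]$. Then $P(t)=t^2+(1-t^2)P_0(t)$ satisfies
\[
\big|P(t)-|t|\big|\le C(1-t^2)/r\qquad\text{on }[-1,1].
\]
Since $P$ is bounded by $C$ there and has degree at most $r+2$, its coefficients are at most $C^r$ in absolute value. Lemma~\ref{lem:hermite} gives an even function $h_0$ with $\E[h_0(g)\relu{\inner{\bw,\bx}}]=P(z)$ for all unit $\bx$. Its second conclusion, at the first two basis vectors, gives $\E[h_0(g)^2(1+g^2)]\le C^r$.

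Let $h_+(g)=h_0(g)\ind{g>0}$. Taking $\bx=\be_1$ shows that $\E[h_+(g)g]=P(1)=1$, and so $\E[h_+(g)\inner{\bw,\bx}]=z$. The symmetry $\bw\mapsto-\bw$ gives $\E[h_+(g)|\inner{\bw,\bx}|]=P(z)$. Averaging these two identities,
\begin{equation}\label{eq:axis}
\Big|\E\big[h_+(g)\relu{gz+\inner{\bze,\bu}}\big]-\relu z\Big|\le\frac{C\norm\bu}r.
\end{equation}
This holds on the unit sphere, and hence by homogeneity for all $(z,\bu)$.

\emph{Moving the neurons toward the axis.} The law of $(g,\rho\bze)$ has density
\[
\Lambda(\bw)=\rho^{-(r-1)}\exp\big(-(\rho^{-2}-1)\norm\bze^2/2\big)\le\rho^{-(r-1)}
\]
with respect to the standard Gaussian. Use (\ref{eq:coef}) with $h(\bw)=\Lambda(\bw)h_+(g)$ and $N_0=\lceil(C_3/\rho)^{r-1}\rceil$, for a large absolute constant $C_3$. Fix a unit $\bx$, and let $\Delta(\bw)=\relu{gz+\inner{\bze,\bu}}-\relu{gz}$. Since $c_i=0$ unless $g_i>0$,
\[
\sum_ic_i\relu{\inner{\bw_i,\bx}}=Y\relu z+Y',\qquad Y=\sum_ic_ig_i,\quad Y'=\sum_ic_i\Delta(\bw_i).
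\]
By (\ref{eq:mc}), $\E Y=1$. By (\ref{eq:mc}) and (\ref{eq:axis}) at the point $(z,\rho\bu)$, $|\E Y'|\le C\rho/r$. For the variances we use $\Lambda^2\le\rho^{-(r-1)}\Lambda$ and $|\Delta(\bw)|\le|\inner{\bze,\bu}|$, which give
\[
\mathrm{Var}\,Y\le\frac{2\,\E[h_0(g)^2g^2]}{N_0\rho^{r-1}}\le\frac1{r^2},\qquad\mathrm{Var}\,Y'\le\frac{2\rho^2\,\E[h_0(g)^2]}{N_0\rho^{r-1}}\le\frac{\rho^2}{r^2}.
\]

\emph{Correcting the slope.} Note that $Y$ does not depend on $\bx$. Take $N_0$ further neurons. Among those with $v_i(1-Y)\ge0$, select the one whose direction $\hat\bw=\bw_i/\norm{\bw_i}$ is closest to $\be_1$, and give it output weight $(1-Y)/\norm{\bw_i}$. Give the others weight zero, and put $\hat\bw=0$ if no neuron qualifies.

A spherical cap of Euclidean radius $\delta\le2$ has probability at least $(c\delta)^{r-1}$ \citep[see][Claim 1]{ss16}. Conditionally on the first $N_0$ neurons, for $\rho\le\delta\le2$ we thus have
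\[
\pr{\norm{\hat\bw-\be_1}>\delta}\le\exp\big(-N_0(c\delta)^{r-1}/2\big)\le\exp\big(-(\delta/\rho)^{r-1}\big)\le e^{-\delta/\rho}.
\]
So the conditional mean of $\norm{\hat\bw-\be_1}^2$ is at most $C\rho^2$. The error of the combined network at $\bx$ is
\[
Y'+(1-Y)\big(\relu{\inner{\hat\bw,\bx}}-\relu z\big),
\]
and each of the two terms has $L^2$ norm at most $C\rho/r$. Thus $2N_0$ neurons achieve accuracy $C_2\rho/r$. \qed

\subsection{Proof of Corollary~\ref{cor:all}}\label{app:cor}

The first pair of inequalities follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. For the second, let $p=r-1$ and let $C_4$ be a large absolute constant. From $\tau/j\le\sqrt{1+\tau^2/j^2}\le(\tau+p)/j$ and $(p/e)^p\le p!\le p^p$ we get
\[
(\tau/p)^p\le M_r(\tau)\le\big(e(1+\tau/p)\big)^p\qquad\text{for all }\tau>0.
\]

Suppose that $\tau\ge C_4r$. Theorem~\ref{thm:squeeze} gives $N^*\le(C\tau/p)^p\le M_r(C\tau)$. With $C$ now the constant of Theorem~\ref{thm:lowrank}, that theorem gives, for $C_4$ large and $c$ small,
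\[
N^*\ge\frac12\Big(\frac\tau{Cr}\Big)^p\ge\Big(e\Big(\frac1{C_4}+2c\Big)\frac\tau r\Big)^p\ge\big(e(1+c\tau/p)\big)^p\ge M_r(c\tau).
\]

Suppose instead that $\tau<C_4r$. At least $\tau/C_4-1$ indices $j\le p$ satisfy $j\le\tau/2$. For each of them, the $j$th factor of $M_r$ grows by a factor of at least $\sqrt{5/2}$ when the argument passes from $\tau/2$ to $\tau$, and again from $\tau$ to $2\tau$. For $\tau\ge\tau_0$, both $M_r(\tau)/M_r(\tau/2)$ and $M_r(2\tau)/M_r(\tau)$ therefore exceed $\tau^{30}$. The first pair of inequalities now gives $M_r(\tau/2)\le N^*\le M_r(2\tau)$. \qed

\end{document}
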